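\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{The Limits of Threshold Encoders with Unrestricted Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold autoencoder describes a vector in $\R^d$ by $m$ bits, each of which records a side of a hyperplane, and reconstructs the vector from these bits. For standard Gaussian data, $m\le d$, hyperplanes through the origin and a \emph{linear} decoder, the least mean squared error per coordinate is known to be $1-\frac{2m}{\pi d}$. We ask whether a more powerful decoder, with an encoder designed for it, can do better, and we prove that it cannot. The same value is optimal, in every dimension, when the decoder is an arbitrary function, the hyperplanes have biases, and each hyperplane is chosen in the light of the earlier bits. Only orthogonal hyperplanes through the origin attain it. The bound therefore covers threshold networks of any depth, and it gives the exact minimax error of sign sketches. We then replace the bits by scalar quantizers with $L$ levels. Rounding each coordinate separately turns out to be optimal within a factor that never exceeds 2 and tends to 1 as $L$ grows, uniformly in the dimension. In particular, the factor $\sqrt3\pi/2$ by which this method misses the Shannon bound cannot be reduced by a linear transform, by error feedback, or by a better decoder. Both lower bounds remain asymptotically valid if the encoder may also compute and send $o(d/\log^2 d)$ arbitrary bits.
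\end{abstract}

\section{Introduction}

Autoencoders are a standard tool for lossy compression. In their simplest quantized form the encoder applies a linear map to the input and keeps the signs of the results, or rounds them to a few levels. Encoders of this kind are used to compress gradients in federated learning \cite{drive,eden}, embeddings in nearest neighbor search \cite{rabitq}, and the caches of language models \cite{turboquant}. These methods rotate the input at random, which makes its coordinates nearly Gaussian, and they decode by table lookup and a linear map. Their error stays a constant factor above Shannon's distortion--rate function.

It is natural to ask which half of the autoencoder is responsible for this loss. Shevchenko, K\"ogler, Hassani and Mondelli \cite{shevchenko} analyzed the network $x\mapsto A\,\mathrm{sign}(Bx)$ on standard Gaussian data in $\R^d$. They proved that with $m\le d$ hidden nodes its least error per coordinate is $1-\frac{2m}{\pi d}$, attained when the rows of $B$ are orthogonal. Their argument depends on the linearity of the decoder, which makes the error an explicit function of $A$ and $B$. The same authors later showed that nonlinear and deeper decoders do reduce the error on sparse data \cite{kogler}. Optimal nonlinear decoding is well understood for encoders with independent random weights \cite{barbier}, but this gives no lower bound for an encoder that is designed or trained. The classical optimality theorems of transform coding restrict the transform or the decoder \cite{huang,goyal}. As far as we know, the best lower bound for $m\le d$ that holds for every encoder and every decoder has been Shannon's, $4^{-m/d}$. At one bit per coordinate this leaves the range from $0.25$ to $1-2/\pi\approx0.363$.

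In this paper we close this gap. We do so for a class of encoders that is much larger than a single layer. A \emph{sequential encoder} makes $m$ linear measurements and rounds each of them to one of $L$ levels, and both the measurement and its thresholds may depend in any way on the earlier outputs. For $L=2$ this includes threshold networks of any depth in which $m$ nodes read the input, as well as binary tree-structured vector quantizers \cite{grayneuhoff}. For general $L$ it includes rounding with linear error feedback, as in \cite{gptq}. The decoder is always an arbitrary function.

\begin{table}[ht]
\begin{small}
\begin{center}
\caption{Summary of results for $m\le d$ and $r=m/d$. Here $\Delta_L$ is the error of the best $L$-level quantizer of a standard normal variable, and $\kappa=(1+o(1))\,2r/\pi$ as $d\to\infty$.}
\label{tbl:summary}
\smallskip
\begin{tabular}{|l|lll|}
\hline
 & levels & setting & least error\\
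\hline
Proposition \ref{p:upper} & $L$ & Gaussian & $\le 1-r(1-\Delta_L)$\\
\hline
Theorem \ref{t:bit} & 2 & Gaussian & $=1-2r/\pi$\\
Corollary \ref{c:minimax} & 2 & worst unit vector, zero thresholds & $=1-\kappa$\\
Corollary \ref{c:minimax} & 2 & the same, unbiased estimate & $=1/\kappa-1$\\
\hline
Theorems \ref{t:levels}, \ref{t:delta} & $L$ & Gaussian & $\ge 1-r(1-\Delta_L/2)$\\
Theorems \ref{t:levels}, \ref{t:delta} & $L\to\infty$ & Gaussian & $\ge 1-r+(1-o(1))\,r\Delta_L$\\
\hline
\end{tabular}
\end{center}
\end{small}
\end{table}

Table \ref{tbl:summary} lists the results. In addition we determine all optimal encoders for $L=2$, and we show that the Gaussian lower bounds tolerate $o(d/\log^2d)$ bits of arbitrary side information, such as a stored norm or scale (Theorem \ref{t:side}).

The proofs follow the centroid of the set of inputs that are consistent with the outputs seen so far. Such centroid martingales have been used to analyze communication protocols in Gaussian space \cite{girish}. What we exploit is that for our encoders the set is always convex. For $L=2$ a single step can then be bounded with the one-dimensional case of Caffarelli's contraction theorem \cite{caffarelli}. The constant $2/\pi$ that results is familiar from the estimation of a scalar mean from one bit per sample \cite{kipnis}. For $L>2$ the centroid can move in several directions, and we need an inequality for the curve formed by the centroids of parallel slices (Lemma \ref{l:energy}).

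\section{Problem Definitions}

We write $|x|$ for the Euclidean norm, and $[\,\cdot\,]$ for the indicator of a condition. The letter $Z$ always denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\gamma_K$ is $\gamma$ conditioned on a set $K$ with $\gamma(K)>0$. Unless stated otherwise, the input $X$ has law $\gamma$.

\begin{definition}
Let $L\ge2$. An \emph{$L$-level unit} is a function
\[
q(x)=\sum_{j=1}^{L-1}[\,a\cdot x\ge t_j\,],
\]
with a weight vector $a\in\R^d\setminus\{0\}$ and thresholds $-\infty\le t_1\le\dots\le t_{L-1}\le\infty$.
\end{definition}

A 2-level unit is an ordinary threshold node. Since thresholds may be infinite, constant functions are units too.

\begin{definition}
A \emph{sequential encoder} $f$ with $m$ units of $L$ levels maps $x$ to $(q_1,\dots,q_m)$, where $q_i$ is the value at $x$ of an $L$-level unit that is selected by $q_1,\dots,q_{i-1}$. A \emph{decoder} is any map $g:\{0,\dots,L-1\}^m\to\R^d$. The \emph{error} of the pair is
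\[
\err(f,g)=\frac1d\,\E\,|X-g(f(X))|^2 .
\]
\end{definition}

\begin{example}
Consider a feedforward network of threshold nodes, of any size and depth, in which $m$ nodes have an edge from the input. List these $m$ nodes in topological order. Once the values of the first $i-1$ are known, so are all the signals that reach the $i$th from other nodes, and the $i$th node acts on $x$ as a 2-level unit. Every other node computes a function of these $m$ bits and can be made part of the decoder. A lower bound for sequential encoders with $m$ units therefore holds for this network.
\end{example}

Let $\Delta_L$ be the least value of $\E(Z-s(Z))^2$ over functions $s$ with at most $L$ values. It is attained by a nondecreasing step function, the Lloyd--Max quantizer. It is classical that
\begin{equation}\label{e:pd}
\Delta_2=1-\frac2\pi,\qquad
\lim_{L\to\infty}L^2\Delta_L=\frac1{12}\Big(\int_\R\varphi^{1/3}\Big)^3=\frac{\sqrt3\,\pi}{2},
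\end{equation}
see \cite{grayneuhoff} and \cite[Theorem 6.2]{graf}. The following construction is our benchmark.

\begin{proposition}\label{p:upper}
For $m\le d$ there is an encoder with $m$ fixed units of $L$ levels, and a decoder that is affine in the indicators $[a\cdot x\ge t_j]$, whose error is $1-\frac md(1-\Delta_L)$.
\end{proposition}
\begin{proof}
Let the Lloyd--Max quantizer have thresholds $t_1,\dots,t_{L-1}$ and values $y_0,\dots,y_{L-1}$. Apply these thresholds to $x_1,\dots,x_m$. For each coordinate the indicators form a step vector, which we decode by a telescoping sum, as in \cite[Lemma 13]{melkman}:
\[
\hat x_i=y_0+\sum_{j=1}^{L-1}(y_j-y_{j-1})[x_i\ge t_j].
\]
For $i>m$ put $\hat x_i=0$. The total squared error is $m\Delta_L+d-m$.
\end{proof}

For the lower bounds, let $K_i$ be the set of inputs that produce the same first $i$ outputs as $X$. We call it a \emph{cell}. It is an intersection of finitely many halfspaces, and almost surely it has positive measure. Given $q_1,\dots,q_i$, the law of $X$ is $\gamma_{K_i}$. Its mean $c_i$ is the \emph{centroid} of the cell, and $c_0=0$. We define the \emph{gain} of a unit $q$ under a law $\nu$ by
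\[
\Gamma(\nu,q)=\E_\nu\,\big|\,\E_\nu[X\mid q(X)]-\E_\nu X\,\big|^2 .
\]
Thus $\Gamma_i=\E\big[\,|c_i-c_{i-1}|^2\mid q_1,\dots,q_{i-1}\big]$ is the gain of the $i$th unit under $\gamma_{K_{i-1}}$. The increments of the martingale $c_0,\dots,c_m,X$ are orthogonal, and $X-c_m$ is orthogonal to every function of $f(X)$. Hence
\begin{equation}\label{e:mart}
d\cdot\err(f,g)=d-\sum_{i=1}^m\E\,\Gamma_i+\E\,|g(f(X))-c_m|^2 .
\end{equation}
It therefore suffices to bound the gain of one unit on one cell. We will use Pr\'ekopa's theorem \cite{prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

\section{How Much Can One Bit Explain?}

In this section $L=2$. We first solve the Gaussian problem, and then deduce the optimal error of randomized encoders on worst-case inputs.

\begin{theorem}\label{t:bit}
For every sequential encoder $f$ with $m$ units of two levels, and every decoder $g$,
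\[
\err(f,g)\ge 1-\frac{2m}{\pi d}.
\]
Equality holds if and only if, almost surely, the $m$ units applied to $X$ have threshold zero and mutually orthogonal weight vectors, and $g(f(X))=c_m$. In particular, the bound is attained whenever $m\le d$.
\end{theorem}

\begin{proof}
By (\ref{e:mart}), the inequality follows if $\Gamma(\gamma_K,q)\le2/\pi$ for every cell $K$ and every 2-level unit $q$. Let $X$ have law $\gamma_K$ and mean $c$. Let $A$ be the event $q(X)=1$, let $p$ be its probability, and put $v=\E[(X-c)1_A]$. If $v=0$ the gain is zero. Otherwise $0<p<1$, the two conditional means are $c+v/p$ and $c-v/(1-p)$, and
\[
\Gamma(\gamma_K,q)=\frac{|v|^2}{p(1-p)} .
\]
Write $p=\Phi(-t)$ and $e=v/|v|$. Lemma \ref{l:marginal} below, applied to $Y=e\cdot X$, gives $|v|\le\varphi(t)$.

The square $[-|t|,|t|]^2$ lies in the disc of radius $\sqrt2\,|t|$ about the origin, whose Gaussian measure is $1-\exp(-t^2)$. Therefore
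\[
4p(1-p)=1-\Pr(|Z|\le|t|)^2\ \ge\ \exp(-t^2)=2\pi\varphi(t)^2 ,
\]
with equality only for $t=0$. This proves $\Gamma(\gamma_K,q)\le2/\pi$.

Suppose now that the bound of the theorem is attained. By (\ref{e:mart}), almost surely $g(f(X))=c_m$ and every $\Gamma_i$ equals $2/\pi$. Consider a cell $K$ of positive measure and the unit applied to it. In the notation above, $t=0$ and equality holds in part 2 of Lemma \ref{l:marginal}. So $Y$ is normal with variance 1, and $A=\{Y>\E Y\}$ up to a null set.

The density of $Y$ is $\varphi(y)h(y)$, where $\gamma(K)h(y)$ is the $(d-1)$-dimensional Gaussian measure of the slice $\{w\perp e: ye+w\in K\}$. Since $h$ is bounded, we must have $\E Y=0$ and $h=1$. Hence $A=\{e\cdot X>0\}$ up to a null set. Both outcomes have positive probability, so the hyperplane of the unit meets the interior of $K$, and it must be the hyperplane $e\cdot x=0$.

Moreover, the slices all have the same positive measure. There is thus a constant $M$ such that $K$ contains points $ye+w$ with $|w|\le M$, for arbitrarily large positive and negative $y$. Each earlier unit had positive gain, so it confines $K$ to one side of a hyperplane. Its weight vector must consequently be orthogonal to $e$.

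Conversely, suppose that the unit has threshold zero and that its weight vector is orthogonal to all the earlier ones. Under $\gamma_K$, the component of $X$ along that vector is standard normal and independent of the orthogonal component. The gain is then $(\E|Z|)^2=2/\pi$.
\end{proof}

\begin{remark}
Constant units have gain zero. For a decision tree whose leaves lie at different depths, $m$ may therefore be replaced by the expected depth.
\end{remark}

We still owe the lemma. Its first part is the one-dimensional case of Caffarelli's theorem \cite{caffarelli}, of which we include a short proof.

\begin{lemma}\label{l:marginal}
Let $K$ be convex with $\gamma(K)>0$, let $X$ have law $\gamma_K$, and let $Y=e\cdot X$ for a unit vector $e$.
\begin{enumerate}
\item $Y$ has the law of $T(Z)$ for a differentiable function $T$ with $0<T'\le1$.
\item If an event $A$ has probability $\Phi(-t)$, $t\in\R$, then $\E[(Y-\E Y)1_A]\le\varphi(t)$. In case of equality, $Y-\E Y$ is standard normal and $A=\{Y>T(t)\}$ up to a null set.
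\item $\E\exp(\lambda(Y-\E Y))\le\exp(\lambda^2/2)$ for all real $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem the density of $Y$ is $\psi=\varphi h$ with $h$ log-concave. It is positive and continuous in the interior of its support, which is an interval. Let $F$ be the distribution function of $Y$, and $T=F^{-1}\circ\Phi$. Fix $z$ and put $y=T(z)$. The function
\[
R(u)=\psi(u)/\varphi(u-y+z)
\]
is log-concave, so $\{R\ge1\}$ is an interval. If $R(y)<1$, then $R<1$ on an entire side of $y$. This is impossible, because the two densities in the ratio give the same mass to each side of $y$. Hence $T'(z)=1/R(y)\le1$.

For part 2, the event $B=\{Y>T(t)\}$ has the same probability as $A$. We have $\E[(Y-T(t))(1_B-1_A)]\ge0$, with equality only if $A=B$ up to a null set. Therefore
\[
\E[(Y-\E Y)1_A]\le\Cov\big(T(Z),[Z>t]\big)=\varphi(t)-\Cov\big(Z-T(Z),[Z>t]\big).
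\]
The function $z-T(z)$ is continuous and nondecreasing. So the last covariance is nonnegative, and it vanishes only if that function is constant.

Part 3 is the Gaussian concentration inequality \cite[Theorem 5.5]{blm} for the 1-Lipschitz function $T$.
\end{proof}

In many applications the input is an arbitrary unit vector, and the encoder and decoder share a random seed. Define a \emph{sign sketch} with $m$ bits to be a random pair $(f,g)$, drawn independently of the input, in which $f$ is a sequential encoder with $m$ units of two levels and all thresholds are zero. Write $\hat x=g(f(x))$. The sketch is \emph{unbiased} if $\E\hat x=x$ for every unit vector $x$. Let $\rho_d=\E|X|$, so that $\rho_d^2/d\to1$.

\begin{corollary}\label{c:minimax}
Let $1\le m\le d$ and $\kappa=2m/(\pi\rho_d^2)$. The minimum of
\[
\sup_{|x|=1}\E\,|x-\hat x|^2
\]
over all sign sketches with $m$ bits is $1-\kappa$. Over unbiased sign sketches it is $1/\kappa-1$.
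\end{corollary}

\begin{proof}
Take as input $U=X/|X|$, which is independent of $|X|$. Let $V$ be its conditional mean given the seed and the code. As the thresholds are zero, $f(U)=f(X)$, and so $c_m=\rho_dV$. The proof of Theorem \ref{t:bit} gives $\E|c_m|^2\le2m/\pi$, that is, $\E|V|^2\le\kappa$. Hence $\E|U-\hat U|^2\ge1-\kappa$. We also have
\begin{equation}\label{e:corr}
\E[U\cdot\hat U]=\E[V\cdot\hat U]\le\big(\kappa\,\E|\hat U|^2\big)^{1/2}.
\end{equation}
For an unbiased sketch of finite error the left side is 1, and so $\E|U-\hat U|^2=\E|\hat U|^2-1\ge1/\kappa-1$.

For the converse, let $a_1,\dots,a_m$ be a uniformly random orthonormal family, and put $S(x)=\sum_i\mathrm{sign}(a_i\cdot x)\,a_i$. Then $|S(x)|^2=m$ almost surely. By rotational symmetry $\E S(x)=m\eta\,x$, where $\eta=\E|U_1|=\sqrt{2/\pi}/\rho_d$. Since $m\eta^2=\kappa$, the estimate $\eta S(x)$ has error $1-\kappa$, and the unbiased estimate $S(x)/(m\eta)$ has error $1/\kappa-1$.
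\end{proof}

For $m=d$ the optimal code consists of the signs of a random rotation, which is the code used in \cite{drive,rabitq}. Those methods also store a scale, a point to which we return in Section \ref{s:side}.

\begin{remark}
A sign sketch can also be read as a learner that asks $m$ membership queries about a homogeneous halfspace with uniformly random unit normal $U$. By (\ref{e:corr}), the expected cosine between $U$ and the learner's estimate is at most $\sqrt\kappa$, and $S/\sqrt m$ attains this value. By this measure, adaptivity is of no use as long as there are at most $d$ queries.
\end{remark}

\section{Units with More Levels}

A unit with $L>2$ levels splits a cell into $L$ parts whose centroids need not be collinear, so its gain cannot be read off one marginal. We compare it with a one-dimensional quantity in a different way.

For $s\in L^2(\varphi)$ let $\hat s_0,\hat s_1,\dots$ be its coefficients in the orthonormal Hermite basis, which begins with $1$ and $z$, and let $\|s\|^2=\E s(Z)^2$. Recall that
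\begin{equation}\label{e:hermite}
\sum_{k\ge1}k\,\hat u_k^2=\|u'\|^2
\end{equation}
for every continuously differentiable $u$ with $u,u'\in L^2(\varphi)$. Let $\mathcal S_L$ be the set of functions $s$ that have $\hat s_0=0$ and $\|s\|=1$ and are constant on each interval of some partition of $\R$ into at most $L$ intervals. Define
\[
\delta_L=\inf_{s\in\mathcal S_L}\ \sum_{k\ge2}\Big(1-\frac1k\Big)\hat s_k^2 .
\]
We first bound the error in terms of $\delta_L$, and then show that $\delta_L$ is close to $\Delta_L$.

\begin{theorem}\label{t:levels}
The gain of an $L$-level unit on a cell is at most $1-\delta_L$. Consequently, for every sequential encoder $f$ with $m$ units of $L$ levels and every decoder $g$,
\[
\err(f,g)\ge1-\frac md\,(1-\delta_L).
\]
\end{theorem}

\begin{proof}
We start by smoothing the cell. Up to a null set it has the form $K=\{x: b_l\cdot x\ge\tau_l\text{ for all }l\}$, with finitely many nonzero vectors $b_l$. Put
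\[
W_N(x)=\sum_l\ln\big(1+\exp(-N(b_l\cdot x-\tau_l))\big),
\]
and let $\nu_N$ be the law proportional to $\exp(-W_N)\,d\gamma$. The function $W_N$ is smooth, convex and nonnegative, and each of its derivatives of positive order is bounded. As $N\to\infty$, $\exp(-W_N)$ tends to $1_K$ almost everywhere.

By dominated convergence, the probability and the first moment of each level set of the unit $q$ under $\nu_N$ converge to those under $\gamma_K$. The level sets of limiting probability zero contribute nonnegative terms to the gain. Hence $\Gamma(\gamma_K,q)\le\liminf_N\Gamma(\nu_N,q)$, and it suffices to bound the gain under $\nu=\nu_N$.

Normalize the weight vector $a$ of $q$ to length 1. Let $X$ have law $\nu$, let $Y=a\cdot X$, and write $Y=T(Z)$ with $T$ increasing. Define the curve
\begin{equation}\label{e:curve}
u(z)=\E[X\mid Y=T(z)]-\E X ,
\end{equation}
with coordinates $u_1,\dots,u_d$. Lemma \ref{l:energy} below states that $\sum_j\|u_j'\|^2\le1$.

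The value $q(X)$ tells in which of at most $L$ intervals $Z$ lies. Let $P$ be the conditional expectation with respect to this partition. Then
\[
\Gamma(\nu,q)=\sum_{j=1}^d\|Pu_j\|^2 .
\]
Fix a coordinate $w=u_j$ with $Pw\ne0$. Since $w$ has mean zero, $s=Pw/\|Pw\|$ belongs to $\mathcal S_L$. By the Cauchy--Schwarz inequality and (\ref{e:hermite}),
\[
\|Pw\|^2=\Big(\sum_{k\ge1}\hat w_k\hat s_k\Big)^2
\le\Big(\sum_{k\ge1}k\,\hat w_k^2\Big)\Big(\sum_{k\ge1}\frac{\hat s_k^2}{k}\Big)
\le\|w'\|^2\,(1-\delta_L).
\]
Summing over $j$ bounds the gain, and (\ref{e:mart}) gives the bound on the error.
\end{proof}

The lemma says that the centroid of the slice $\{a\cdot x=T(z)\}$, viewed as a function of $z$, has mean squared speed at most 1. The second half of its proof integrates the differentiated change of variables formula, a device known from the regularity theory of optimal transport \cite{kolesnikov}.

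\begin{lemma}\label{l:energy}
Let $W\ge0$ be smooth and convex, with each derivative of positive order bounded. Let $X$ have the law proportional to $\exp(-W)\,d\gamma$. Then the curve (\ref{e:curve}) is smooth and satisfies $\E|u(Z)|^2<\infty$ and $\E|u'(Z)|^2\le1$.
\end{lemma}

\begin{proof}
Choose orthonormal coordinates $x=(y,v)\in\R\times\R^{d-1}$ with $y=a\cdot x$. Let $\exp(-V(y))$ be the density of $Y$, and let $\mu(y)$ be the conditional mean of $v$ given $Y=y$. The assumptions on $W$ permit differentiation under the integral sign. So $V$, $\mu$ and $T$ are smooth, and $T'>0$. Jensen's inequality gives $\E|u(Z)|^2<\infty$.

We first prove that
\begin{equation}\label{e:speed}
V''(y)\ge1+|\mu'(y)|^2 .
\end{equation}
For $d=1$ this is the convexity of $W$. For $d>1$, Pr\'ekopa's theorem shows that
\[
\Lambda(y,\theta)=\ln\int_{\R^{d-1}}\exp\big(-\tfrac12|v-\theta|^2-W(y,v)\big)\,dv
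\]
is concave on $\R\times\R^{d-1}$. Up to a constant, $V(y)=y^2/2-\Lambda(y,0)$. The gradient $\nabla_\theta\Lambda$ is the mean of $v-\theta$ under the normalized integrand. At $\theta=0$ we thus have
\[
\partial_y^2\Lambda=1-V'',\qquad
\partial_y\nabla_\theta\Lambda=\mu',\qquad
\nabla_\theta^2\Lambda=\Cov(v\mid Y=y)-I\succeq-I .
\]
The second derivative of $\Lambda$ in the direction $(1,\mu'(y))$ is nonpositive. Hence $1-V''+2|\mu'|^2-|\mu'|^2\le0$, which is (\ref{e:speed}).

Since $u'=T'\cdot(1,\mu'(T))$, it follows that $|u'|^2\le V''(T)\,T'^2$. Put $h=\ln T'$. The identity $\varphi(z)=\exp(-V(T(z)))\,T'(z)$ says that $V(T)-z^2/2-h$ is constant. Differentiating once gives $V'(T)T'=z+h'$. Differentiating again, and using $T''=T'h'$, gives
\[
V''(T)\,T'^2=1+h''-zh'-h'^2 .
\]
Let $\chi$ be smooth with compact support. Gaussian integration by parts yields $\E[\chi^2(h''-Zh')]=-2\E[\chi\chi'h']$, where all functions are evaluated at $Z$. Therefore
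\[
\E\big[\chi^2|u'|^2\big]\le\E\big[\chi^2-2\chi\chi'h'-\chi^2h'^2\big]\le\E\big[\chi^2+\chi'^2\big].
\]
Take $\chi(z)=\chi_0(z/n)$, where $0\le\chi_0\le1$ and $\chi_0=1$ near the origin, and let $n\to\infty$. The right side tends to 1, and Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}\label{t:delta}
For every $L\ge2$ we have $\Delta_L/2\le\delta_L\le\Delta_L$. Moreover, $\delta_L/\Delta_L\to1$ as $L\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{t:levels} and Proposition \ref{p:upper}. If $s\in\mathcal S_L$, then $\hat s_1s$ takes at most $L$ values, and so
\[
\Delta_L\le\|z-\hat s_1s\|^2=1-\hat s_1^2=\sum_{k\ge2}\hat s_k^2 .
\]
As $1-1/k\ge1/2$ for $k\ge2$, we obtain $\delta_L\ge\Delta_L/2$.

For the limit, choose for each $L$ a function $s\in\mathcal S_L$ with $\hat s_1\ge0$ that attains the infimum in $\delta_L$ to within $L^{-3}$. Then $\sum_{k\ge2}\hat s_k^2\le2(\Delta_L+L^{-3})\to0$, and $\hat s_1\to1$. Fix an integer $n\ge2$ and a real $M>0$. Let $\pi_L$ be the orthogonal projection of $s$ onto the polynomials of degree less than $n$. Then
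\begin{equation}\label{e:tail}
\delta_L+L^{-3}\ge\Big(1-\frac1n\Big)\|s-\pi_L\|^2 .
\end{equation}
The coefficients of $\pi_L$ converge to those of the polynomial $z$. So $\pi_L'\ge1-\epsilon_L$ on $[-M,M]$, where $\epsilon_L\to0$. We consider only $L$ with $\epsilon_L<1$.

Cut $[-M,M]$ into $N=\lceil\sqrt L\,\rceil$ equal parts, and cut again at the jumps of $s$. This gives at most $L+N$ intervals $J$. Let $\ell_J$ be the length of $J$, and $\varphi_J$ the infimum of $\varphi$ on it. Since $s$ is constant in the interior of $J$,
\[
\int_J(s-\pi_L)^2\varphi
\ \ge\ \frac{\varphi_J}{2\ell_J}\int_J\!\int_J\big(\pi_L(z)-\pi_L(z')\big)^2dz\,dz'
\ \ge\ (1-\epsilon_L)^2\,\frac{\varphi_J\ell_J^3}{12}.
\]
By H\"older's inequality,
\[
\sum_J\varphi_J\ell_J^3\ge\frac{1}{(L+N)^2}\Big(\sum_J\varphi_J^{1/3}\ell_J\Big)^3 .
\]
The last sum is a Riemann sum of mesh at most $2M/N$. With (\ref{e:tail}) we get
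\[
\liminf_{L\to\infty}L^2\delta_L\ge\Big(1-\frac1n\Big)\frac1{12}\Big(\int_{-M}^M\varphi^{1/3}\Big)^3 .
\]
Now let $n$ and $M$ tend to infinity, and compare with (\ref{e:pd}).
\end{proof}

Combining the two theorems with Proposition \ref{p:upper} gives the following.

\begin{corollary}
For all $m\le d$, the error of the construction in Proposition \ref{p:upper} exceeds the optimum over sequential encoders and arbitrary decoders by a factor of at most $\Delta_L/\delta_L$. This factor is at most 2 and tends to 1. For $m=d$ the optimal error is
\[
\Big(\frac{\sqrt3\,\pi}{2}+o(1)\Big)L^{-2}\qquad(L\to\infty),
\]
where the $o(1)$ term is uniform in $d$.
\end{corollary}

Shannon's bound for $\log_2L$ bits per coordinate is $L^{-2}$. The ratio $\sqrt3\pi/2\approx2.72$ is the gap between the upper and lower bounds of \cite{turboquant}. The corollary shows that at high precision every method that rounds $d$ linear measurements to $L$ levels each has this gap. Entropy coding and trellis search fall outside this description, and they do reduce the gap \cite{grayneuhoff}.

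\section{Encoders with Side Information}\label{s:side}

Practical encoders often compute a few nonlinear statistics of the input, such as its norm or the index of the best of several rotations. Conditioning on such a statistic may destroy the convexity of the cells. We show that the lower bounds survive nevertheless.

A \emph{scheme with $b$ side bits} consists of an arbitrary measurable map $\sigma:\R^d\to\{0,1\}^b$, together with a sequential encoder $f_\sigma$ and a decoder $g_\sigma$ for each value of $\sigma$. It reconstructs $x$ as $g_{\sigma(x)}(f_{\sigma(x)}(x))$. Put $\beta_2=2/\pi$, and $\beta_L=1-\delta_L$ for $L\ge3$. The gain of an $L$-level unit on a cell is at most $\beta_L$, and $\beta_L\ge1-\Delta_L\ge2/\pi$.

\begin{theorem}\label{t:side}
A scheme with $b\ge1$ side bits and $m\ge1$ units of $L$ levels has error at least
\[
1-\frac1d\Big(\sqrt{\beta_Lm}+\big(6\sqrt L+\sqrt2\,\log_2(4m)\big)\sqrt b\,\Big)^2 .
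\]
For fixed $L$, $m\le d$ and $b=o(d/\log^2d)$, this is $1-\beta_Lm/d-o(1)$.
\end{theorem}

\begin{proof}
Fix a value of $\sigma$ that has probability $\omega>0$, and write $\E'$ for expectation conditional on this value. The relative entropy of the conditional law with respect to $\gamma$ is $H=\ln(1/\omega)$. The average of $H$ over $\sigma$ is at most $b$.

Pad $f_\sigma$ with constant units to length $n=2^k$, where $k=\lceil\log_2m\rceil$. Regard it as an encoder on all of $\R^d$. Let $\mathcal F_i$ be generated by its first $i$ outputs, and $\mathcal F_{n+1}$ by $X$. We keep the centroids $c_i=\E[X\mid\mathcal F_i]$ of the \emph{unconditioned} law, so the cells are still convex, and $c_{n+1}=X$.

By the chain rule, $H=H_1+\dots+H_{n+1}$, where $H_i\ge0$ is the expected conditional relative entropy of step $i$. For $i<j$ and an $\mathcal F_j$-measurable variable $\Psi$, the variational formula for relative entropy \cite[Section 4.9]{blm}, applied in each cell of $\mathcal F_i$, gives
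\begin{equation}\label{e:dv}
\E'\Psi\le H_{i+1}+\dots+H_j+\E'\ln\E[\exp\Psi\mid\mathcal F_i].
\end{equation}
Let $w$ be an $\mathcal F_i$-measurable vector, and take $\Psi=\lambda\,w\cdot(c_j-c_i)$. Jensen's inequality and part 3 of Lemma \ref{l:marginal} give $\E[\exp\Psi\mid\mathcal F_i]\le\exp(\lambda^2|w|^2/2)$. Optimizing over $\lambda>0$, we obtain
\begin{equation}\label{e:cross}
\E'[w\cdot(c_j-c_i)]\le\sqrt{2\,\E'|w|^2\,(H_{i+1}+\dots+H_j)} .
\end{equation}

Under $\E'$ the increments of $c_i$ are no longer orthogonal. We control the cross terms one dyadic scale at a time. For $0\le l\le k$ put
\[
S_l=\sum_{j=1}^{n/2^l}\E'\,\big|c_{j2^l}-c_{(j-1)2^l}\big|^2 .
\]
Each increment in $S_{l+1}$ is the sum of two consecutive increments in $S_l$. Apply (\ref{e:cross}) to each such pair, with the earlier increment as $w$, and sum with the Cauchy--Schwarz inequality. This gives $S_{l+1}\le S_l+2\sqrt{2HS_l}$, and so $\sqrt{S_{l+1}}\le\sqrt{S_l}+\sqrt{2H}$. Hence
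\[
\sqrt{\E'|c_n|^2}=\sqrt{S_k}\le\sqrt{S_0}+k\sqrt{2H}.
\]
Let $\hat X=g_\sigma(f_\sigma(X))$ and $G=(\E'|\hat X|^2)^{1/2}$. By (\ref{e:cross}) with $w=\hat X$, $i=n$ and $j=n+1$, we have $\E'[X\cdot\hat X]\le G(\sqrt{S_k}+\sqrt{2H})$. Therefore
\begin{equation}\label{e:explained}
\E'|X|^2-\E'|X-\hat X|^2=2\,\E'[X\cdot\hat X]-G^2\le\big(\sqrt{S_0}+(k+1)\sqrt{2H}\big)^2 .
\end{equation}

It remains to bound $S_0$. Fix $i\le m$, and consider $\xi=|c_i-c_{i-1}|^2$ under the unconditioned law, given $\mathcal F_{i-1}$. Its mean is at most $\beta_L$. Suppose that an outcome of the $i$th unit has probability $p$ and moves the centroid by $v$. Then Jensen's inequality and part 3 of Lemma \ref{l:marginal} give
\[
p\exp(|v|^2)\le\E\big[\exp(v\cdot(X-c_{i-1}))\mid\mathcal F_{i-1}\big]\le\exp(|v|^2/2).
\]
Thus $p\exp(|v|^2/2)\le1$, and summing over the outcomes gives $\E[\exp(\xi/2)\mid\mathcal F_{i-1}]\le L$. For $0<\lambda\le1/4$ we have
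\[
\exp(\lambda\xi)\le1+\lambda\xi+\tfrac12\lambda^2\xi^2\exp(\xi/4)\le1+\lambda\xi+16\lambda^2\exp(\xi/2).
\]
So $\ln\E[\exp(\lambda\xi)\mid\mathcal F_{i-1}]\le\lambda\beta_L+16L\lambda^2$. Apply (\ref{e:dv}) with $\Psi=\lambda\xi$ and sum over $i\le m$. The padding units contribute nothing, and we get
\[
S_0\le\beta_Lm+16L\lambda m+H/\lambda .
\]

Now average over $\sigma$, with $\lambda=\frac14\min\{1,\sqrt{b/(Lm)}\}$. The average of $S_0$ is at most $\beta_Lm+8\sqrt{Lmb}$ if $b\le Lm$, and at most $\beta_Lm+8b$ otherwise. Since $\beta_L\ge2/\pi$, both quantities are at most $(\sqrt{\beta_Lm}+6\sqrt{Lb})^2$. The average of $\E'|X|^2$ is $d$. The theorem follows from (\ref{e:explained}), Minkowski's inequality, and $k+1\le\log_2(4m)$.
\end{proof}

\section{Conclusion}

We have determined the least error with which $m\le d$ threshold bits can describe a standard Gaussian vector. A single layer with orthogonal weights, followed by a linear decoder, is optimal among all sequential encoders and all decoders. In this setting the whole loss relative to the Shannon bound is due to the encoder. For units with $L$ levels, coordinatewise rounding is optimal up to a factor that is at most 2 and tends to 1.

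Our bounds do not give the exact optimum for a fixed $L\ge3$. We conjecture that the gain of an $L$-level unit on a convex cell never exceeds $1-\Delta_L$, which would make Proposition \ref{p:upper} optimal for every $L$.

Two other cases remain open. For $m>d$ the bound of Theorem \ref{t:bit} is valid but is not attained, and we do not know the optimal arrangement of hyperplanes. For Gaussian data with a general covariance, linear decoders were treated in \cite{shevchenko}, and it would be useful to know how much an unrestricted decoder gains there.

\end{document}
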